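# Weakly reciprocal synapses: A sharp stability threshold in a dense random model of the olfactory bulb

Claude

*Autonomous unpublished manuscript*

Koulakov and Rinberg proposed that granule cells of the olfactory bulb settle into a sparse, incomplete representation of each odorant. Their model assumes that the two directions of every dendrodendritic synapse have proportional strengths. Here we determine how far this assumption can be relaxed. We consider $M$ mitral cells and $N$ threshold-linear granule cells, with $N$ between $M$ and a fixed power of $M$. The weights are dense and random, and the odorant has nonvanishing contrast and is independent of them. We prove that a correlation $\rho\ge C\sqrt{\ln N/M}$ between the two directions is enough. With probability tending to one, the network then converges from every initial condition to one steady state, with of order $\rho\sqrt{M\ln N}$ active granule cells. This bound on $\rho$ is optimal up to the constant. For Gaussian mismatch we find the exact threshold $\rho_c=\kappa\sqrt{2\ln N/M}$, where $\kappa$ is the coefficient of variation of the inhibitory weights divided by that of the inputs. Above $(1+\varepsilon)\rho_c$ there is exactly one steady state, and it is stable. Between $M^{-1/2}$ and $(1-\varepsilon)\rho_c$ every steady state is unstable.

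## INTRODUCTION

Mitral cells and granule cells (GCs) of the olfactory bulb communicate through two-way synapses. At a single contact, the mitral cell excites the GC and the GC inhibits the mitral cell (Shepherd et al., 2004). Koulakov and Rinberg (2010, 2011) gave this arrangement a computational meaning. If the two strengths are proportional, the network minimizes a convex cost function, as do networks for sparse coding (Rozell et al., 2008). The GCs approximate the input, and the mitral cells report the error. For random wiring, an approximate calculation suggested that only about $\sqrt M$ GCs take part.

The two directions of a synapse use different transmitters and receptors, so exact proportionality is a strong assumption. Without it the effective interactions between GCs are generally asymmetric, and the cost function is lost. Nothing then guarantees that the network settles, or that its final state is determined by the odorant. Koulakov and Rinberg predicted that the two strengths are correlated.

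How large must the correlation be? In a related ecological model, a non-rigorous cavity calculation predicts instability below a correlation that does not vanish with system size (Blumenthal et al., 2024). In that setting a finite fraction of all units is active, whereas the active fraction of GCs tends to zero.

In this study we answer the question for dense random wiring and odorants of nonvanishing contrast. We show that a correlation of order $\sqrt{\ln N/M}$ guarantees global convergence. We then prove a matching lower bound for Gaussian mismatch, including the exact constant at which stability is lost. The argument also proves the predicted order of the number of coactive GCs for dense wiring.

## RESULTS

We use the equations of Koulakov and Rinberg (2010). Mitral inputs $x$, mitral responses $y$ (relative to the spontaneous rate), GC voltages $u$ and GC rates $a$ obey

$$y=x-Wa,\qquad \dot u=-u+\tilde Wy,\qquad a_i=g(u_i)=\gamma[u_i-\theta]_+ .\tag{1}$$

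We choose units in which the mean input and the mean weights equal one:

$$x_m=1+\sigma\xi_m,\qquad W_{mi}=1+\tau X_{mi},\qquad \tilde W_{im}=1+\tilde\tau\tilde X_{mi}.\tag{2}$$

The odorant pattern $\xi$ is bounded, with zero mean and unit variance across mitral cells, and $\sigma$ is its contrast. The pairs $(X_{mi},\tilde X_{mi})$ are independent and identically distributed. Their components are sub-Gaussian, with zero mean, unit variance and correlation $\rho$. Proportional weights correspond to $\rho=1$ and $\tilde\tau=\tau$. We put $\kappa=\tau/\sigma$ and denote the number of active GCs by $N_G$.

All results hold with probability tending to one as $M\to\infty$, under assumptions (A1)–(A3) of Methods.

**A vanishing correlation guarantees convergence from every initial condition.** Theorem 1 of Methods shows that there is a constant $C_0$ such that, whenever

$$\rho\ge C_0\sqrt{\ln N/M},\tag{3}$$

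the network has one steady state, which attracts all trajectories. In this state $N_G$ is within constant factors of $\rho\sqrt{M\ln N}$. For $\rho=1$ this proves the estimate $M\sqrt{\ln N/K}$ of Koulakov and Rinberg (2010, equation 19) when the number $K$ of synapses per GC is of order $M$.

To leading order, the mitral code is the same throughout range (3). It is the input with its mean removed.

**Shared contacts are enough, even if their strengths are unrelated.** Suppose that each mitral-granule pair forms a contact with a fixed probability $q\in(0,1)$. Let the two strengths of a contact be independent draws from a fixed bounded positive distribution with squared coefficient of variation $v$. Then $\rho=(1-q)/(1-q+v)$, a positive constant, and (3) holds for large $M$. Convergence therefore requires no mechanism that matches the strengths within a synapse.

**Below a sharp threshold no steady state is stable.** Let the mismatch be Gaussian: $\tilde X=\rho X+\sqrt{1-\rho^2}\,Y$, where $Y$ has independent standard normal entries. The inhibitory weights need not be Gaussian. Define

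$$\rho_c=\kappa\sqrt{2\ln N/M}.\tag{4}$$

For every fixed $\varepsilon\in(0,1)$, Theorems 1 and 2 give the following picture.

| Correlation | Behavior of the network |
|---|---|
| $M^{-1/2}\le\rho\le(1-\varepsilon)\rho_c$ | All steady states are unstable; almost no trajectory converges |
| $\rho\ge(1+\varepsilon)\rho_c$ | There is exactly one steady state, and it is stable |
| $\rho\ge C_0\sqrt{\ln N/M}$ | That state attracts every trajectory |

Thus condition (3) cannot be improved beyond its constant.

The lower bound applies to networks in which every synapse has the correct sign. Take weights $W_{mi}\in\{0,2\}$ with equal probabilities, a binary odorant that activates half of the mitral cells, and $\tilde\tau=1/\ln N$. All excitatory weights are then positive with probability tending to one, and $\kappa=1$. As an illustration of scale, formula (4) gives $0.025$ for $M=5\cdot10^4$ and $N=5\cdot10^6$.

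**Weaker reciprocity makes the granule cell code sparser.** For Gaussian mismatch with $(1+\varepsilon)\rho_c\le\rho=O(\rho_c)$, Theorem 2 gives

$$N_G=(1+o(1))\,\kappa\rho\sqrt{2M\ln N}=(1+o(1))\,\frac{\rho}{\rho_c}\,2\kappa^2\ln N .\tag{5}$$

As reciprocity is reduced, the code shrinks from about $\sqrt{M\ln N}$ cells to about $2\kappa^2\ln N$ cells, and then loses stability.

This explains the small threshold informally. Up to a common factor, reciprocity gives each GC a self-inhibition $\rho M$. Random interactions among the active cells have spectral radius about $\sqrt{MN_G}$. Stability should therefore require $N_G<\rho^2M$, which together with (5) gives (4). The proofs must also exclude every other set of active cells.

## DISCUSSION

**Non-reciprocal random systems.** The comparison of self-inhibition with a random spectrum goes back to May (1972). The closest earlier work is that of Blumenthal et al. (2024) on consumers and resources, from which we take the parametrization by $\rho$. Their cavity calculation places the transition where $\rho^2$ equals the ratio of surviving species to surviving resources. Equations (4) and (5) agree with that criterion. We add a proof of both sides of the transition, in a regime where the threshold vanishes and the number of active units is logarithmic.

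Counting equilibria of asymmetric systems by the Kac-Rice formula follows Fyodorov and Khoruzhenko (2016) and Ros et al. (2023). Ben Arous et al. (2021) combined this formula with large deviations of eigenvalues to identify a phase without stable equilibria for isotropic Gaussian vector fields. We use the same combination.

**The Lyapunov function.** The function used for Theorem 1 is of the Lur'e-Postnikov type. It is normally applied with a positivity condition on the whole interaction matrix (Forti and Tesi, 1995). Here positivity is needed only near a small set of strongly driven GCs. The remaining cells lie below threshold by margins that outweigh their contribution. This idea is related to restricted strong convexity (Loh and Wainwright, 2015). We also use the block decomposition of Candès et al. (2006) and a weighted norm similar to that of Bellec et al. (2018).

**Limits of the results.** The theorems concern one odorant chosen independently of the wiring. They therefore cover all but a vanishing fraction of any independent ensemble of such odorants, but not all odorants simultaneously. We do not treat sparse wiring ($K\ll M$) or $\rho<M^{-1/2}$. The constant in (4) is proved only for Gaussian mismatch. Between $(1+\varepsilon)\rho_c$ and bound (3), we prove uniqueness and local stability only. We do not determine whether the persistent activity below $\rho_c$ is chaotic.

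**Conclusions.** In the dense random model, a unique, attracting and sparse GC representation survives when exact reciprocity is replaced by a correlation of order $\sqrt{\ln N/M}$. No bound of smaller order gives this guarantee.

## METHODS

**Assumptions and notation**

Fix a constant $B$. We assume:

- **(A1)** $M\le N\le M^B$; $\gamma,\sigma,\tau\in[1/B,B]$; $\theta\in[0,B]$; and $1/\ln N\le\tilde\tau\le B$.
- **(A2)** The vector $\xi$ is deterministic, with $\sum_m\xi_m=0$, $\sum_m\xi_m^2=M$ and $|\xi_m|\le B$.
- **(A3)** The pairs $(X_{mi},\tilde X_{mi})$ are i.i.d., with means $0$, variances $1$ and correlation $\rho\ge0$. Both $\mathbb Ee^{X_{mi}^2/B^2}$ and $\mathbb Ee^{\tilde X_{mi}^2/B^2}$ are at most $2$.

The parameters and the distribution may depend on $M$. We write $L=\ln N$ and $\lambda=\rho\sqrt M$. The abbreviation "w.h.p." means with probability tending to one, and $M$ is always taken sufficiently large. Positive constants $c,C$ may change from line to line. They depend only on $B$ up to the end of the proof of Theorem 1. The Euclidean norm is $|\cdot|$, and $X_i,\tilde X_i,W_i\in\mathbb R^M$ are the vectors belonging to GC $i$.

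Put $G=\tilde WW$, $A=\sum_ia_i$ and $F(a)=\tilde W(x-Wa)-\theta\mathbf 1-a/\gamma$. Steady states correspond one-to-one to the solutions of

$$a_i\ge0,\qquad F_i(a)\le0,\qquad a_iF_i(a)=0\qquad(1\le i\le N).\tag{6}$$

Define $h_i=\tilde X_i\cdot\xi/\sqrt M$ and $J=(\tilde X^TX-\rho MI)/\sqrt M$. Then $y=(1-A)\mathbf 1+\sigma\xi-\tau Xa$, and

$$F_i=\mathbf 1\cdot y-\theta+\sigma\tilde\tau\sqrt M\,\big[h_i-\kappa\lambda a_i-\kappa(Ja)_i\big]+\tilde\tau(1-A)\,\tilde X_i\cdot\mathbf 1-a_i/\gamma .\tag{7}$$

By Bernstein's inequality and a union bound, w.h.p. all of

$$X_i\cdot\mathbf 1,\quad X_i\cdot\xi,\quad X_i\cdot X_j-M\delta_{ij},\quad \tilde X_i\cdot\mathbf 1,\quad \tilde X_i\cdot\xi,\quad \tilde X_i\cdot X_j-\rho M\delta_{ij}\quad\text{are }O(\sqrt{ML}).\tag{8}$$

For a steady state with active set $S$, let $H=\gamma^{-1}I+G_{SS}$. Call the state *regular* if $\det H\ne0$ and $F_i<0$ for all $i\notin S$. Near a regular state the dynamics (1) is affine. Its eigenvalues are those of $-\gamma H$, together with $-1$ for each inactive cell.

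*Lemma 1: Total activity and existence*

Assume (8). Then a steady state exists, and every steady state satisfies

$$|A-1|\le C\sqrt{L/M}.\tag{9}$$

If all steady states are regular with $\det H>0$, there is exactly one.

*Proof:* By (8), all entries of $G$ are positive. For $\mu\in[0,1]$, a zero of $u+\mu(Gg(u)-\tilde Wx)$ satisfies $u\le\mu\tilde Wx$ coordinatewise. Hence $g(u)$, and then $u$, is bounded uniformly in $\mu$. The map with $\mu=1$ therefore has degree one on a large ball. Its index at a regular state is the sign of $\det H$. This proves the first and last claims.

By (7) and (8),

$$F_i=M(1-A)-\tau\tilde\tau\rho Ma_i+O\big((1+A)\sqrt{ML}\big).$$

Applying $F_i\le0$ to a cell with $a_i\le A/N$ gives $A\ge1-C\sqrt{L/M}$. In particular some cell is active, and $F_i=0$ for that cell gives the upper bound. ∎

**The strongly driven granule cells**

In this section and the next, $\lambda\ge\sqrt L$. Put $n=\lambda\sqrt L$, so that $L\le n\le\sqrt{ML}$. Define $z>0$ by $Ne^{-z^2/2}=nz$. Then $L/2\le z^2\le2L$. Set

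$$\zeta_i=z(h_i-z),\qquad \ell_i=1+\lfloor[-\zeta_i]_+\rfloor,\qquad \ell(S)=\sum_{i\in S}\ell_i,\qquad \|v\|_*=|v|+\frac1{\sqrt n}\sum_i\sqrt{\ell_i}\,|v_i| .$$

The number $\ell_i$ measures how far cell $i$ lags behind the most strongly driven cells. It satisfies $-\ell_i<\zeta_i\le1-\ell_i+[\zeta_i]_+$. On the event (8), $\ell_i\le CL$.

*Lemma 2: Drives and interactions*

W.h.p. the following hold.

1. The set $S_0=\{i:\zeta_i\ge0\}$ has at least $cn$ elements.
2. For any fixed $j\ge0$, $\sum_i[\zeta_i+j]_+^2\le C_jn$. In particular, at most $C_{j+1}n$ cells have $\ell_i\le j$.
3. For all $v,w\in\mathbb R^N$, $|v\cdot Jw|\le C\sqrt n\,\|v\|_*\|w\|_*$.

*Proof:* Tilt the law of the weights of one GC by the density $e^{zh}/\mathbb Ee^{zh}$, and mark the tilted law by a prime. Expansion of the cumulant generating function gives $\ln\mathbb Ee^{zh}=z^2/2+o(1)$. Thus, for every nonnegative function $f$ of these weights,

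$$N\,\mathbb Ef=(1+o(1))\,nz\,\mathbb E'[e^{-\zeta}f].\tag{10}$$

After tilting, pairs with different $m$ remain independent and uniformly sub-Gaussian. Their first and second moments change by $O(z/\sqrt M)$, and $\mathbb E'\tilde X_{mi}=z\xi_m/\sqrt M+O(z^2/M)$. By the Berry-Esseen theorem, the distribution function of $h-z$ is within $O(L/\sqrt M)$ of the standard normal one. Hence $\zeta$ falls in any unit interval with tilted probability at most $C/z$, and in $[0,1]$ with tilted probability at least $c/z$.

Now (10) gives $N\,\mathbb P(\zeta\ge0)\ge cn$ and $N\,\mathbb E[\zeta+j]_+^p\le C_jn$ for $p=2,4$. Chebyshev's inequality proves statements 1 and 2.

For statement 3 we first show that, for any constant $C_1$, w.h.p.

$$\|J_{SS}\|_{\rm op}\le C\sqrt n\quad\text{whenever }\ell(S)\le C_1n,\tag{11}$$

where $C$ depends on $C_1$. Split the mitral cells into two groups, each with $\sum\xi_m^2\ge M/3$. Write $J=J^1+J^2$ for the corresponding centered sums. By symmetry it suffices to treat $J^1$.

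Fix $S$ with $s=|S|\le C_1n$, and tilt all cells in $S$. The tilted mean of $J^1_{SS}$ has diagonal entries $O(z)$ and other entries $O(L/\sqrt M)$. Its norm is therefore $O(\sqrt n)$. For unit vectors $v,w$ supported on $S$, the products $(\tilde Xv)_m(Xw)_m$ are independent over $m$ and uniformly sub-exponential. Apply Bernstein's inequality on two $1/4$-nets of size at most $9^s$ (Vershynin, 2018). It follows that for any constant $C_2$ there is $C$ such that the event $\mathcal B=\{\|J^1_{SS}\|_{\rm op}>C\sqrt n\}$ has $\mathbb P'(\mathcal B)\le e^{-C_2n}$.

Since $e^{-\zeta_i-2\ell_i}\le e^{-|\zeta_i|}$, equation (10) gives

$$\mathbb P(\mathcal B,\ \ell(S)\le C_1n)\le e^{2C_1n}\Big(\frac{2nz}N\Big)^s\,\mathbb E'\Big[\mathbf 1_{\mathcal B}\prod_{i\in S}e^{-|\zeta_i|}\Big].$$

Condition on the weights in the first group, which determine $\mathcal B$. The $\zeta_i$ remain independent. The Berry-Esseen theorem for the second group bounds each conditional mean of $e^{-|\zeta_i|}$ by $C_3/z$, with $C_3$ depending only on $B$. The probability above is thus at most $e^{(2C_1-C_2)n}(2C_3n/N)^s$. Its sum over all $S$ is at most $e^{(2C_1+2C_3-C_2)n}$. Taking $C_2$ large proves (11).

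Finally, choose $n_1=Cn\ge\max(n,\max_i\ell_i)$. Sort the coordinates of $v$ by decreasing $|v_i|/\sqrt{\ell_i}$. Cut them into consecutive blocks $S_1,S_2,\dots$ with $n_1\le\ell(S_j)\le2n_1$, except that the last block may be lighter. If $r_j$ is the smallest ratio in $S_j$, then

$$|v_{S_{j+1}}|\le r_j\sqrt{2n_1}\le\sqrt{2/n_1}\sum_{i\in S_j}\sqrt{\ell_i}\,|v_i| .$$

Hence $\sum_j|v_{S_j}|\le\sqrt2\,\|v\|_*$. Decompose $w$ in the same way, and apply (11) to the union of each block of $v$ with each block of $w$. ∎

**Convergence without symmetry**

*Theorem 1: Weak reciprocity suffices*

Assume (A1)–(A3). There are $C_0,c,C>0$, depending only on $B$, such that the following holds w.h.p. when $\rho\ge C_0\sqrt{L/M}$. System (1) has a unique steady state. It is globally asymptotically stable, and it satisfies

$$c\rho\sqrt{ML}\le N_G\le C\rho\sqrt{ML},\qquad |y-\sigma\xi|^2=o(M).$$

*Proof:* Assume (8) and the conclusions of Lemma 2. Both $\eta=z/\sqrt n$ and $\sqrt n/\lambda$ are at most $\sqrt{2/C_0}$. We choose $C_0$ last, so that these two quantities are sufficiently small.

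Let $a^*$ be any steady state. Define its margins by $d_i=-zF_i(a^*)/(\sigma\tilde\tau\sqrt M)\ge0$. By (7)–(9), there is a number $T$ such that, uniformly in $i$,

$$d_i=T-\zeta_i+\kappa z\big[\lambda a_i^*+(Ja^*)_i\big]+o(1).\tag{12}$$

*Step 1: Activity is spread over strongly driven cells.* Put $r=\sqrt n\,|a^*|$ and $\Lambda=\sum_i\ell_ia_i^*$. Cauchy-Schwarz and (9) give $\sqrt n\,\|a^*\|_*\le r+\sqrt{2\Lambda}$. Note that $z\lambda$ is within constant factors of $n$.

Let $v$ be the uniform probability vector on $S_0$. Then $v\cdot\zeta\ge0$, $v\cdot a^*\le C/n$ and $\sqrt n\,\|v\|_*\le C$. The inequality $v\cdot d\ge0$ and Lemma 2 give

$$T\ge-C-C\eta(r+\sqrt\Lambda).$$

Lemma 2 also gives $a^*\cdot\zeta\le2-\Lambda+Cr$. Substituting both bounds into $a^*\cdot d=0$ yields

$$\Lambda+cr^2\le C+Cr+C\eta(r^2+\Lambda).$$

For small $\eta$ we conclude that $r,\Lambda\le C$. Consequently $T\ge-C$ and $\sqrt n\,\|a^*\|_*\le C$.

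It follows that $N_G\ge(\sum_i a_i^*)^2/|a^*|^2\ge cn$. Also, (8) gives $|Xa^*|^2\le CM/n+C\sqrt{ML}=o(M)$. With (9), this proves the claim about $y$.

*Step 2: Few cells are near threshold.* Let $U=\{i:d_i<\ell_i/2\}$. This set contains all active cells. By (12) and $T\ge-C$, there is a constant $j$ such that

$$-\kappa z(Ja^*)_i\ge\ell_i/4\quad\text{on }U'=\{i\in U:\ell_i>j\}.$$

Sum over $U'$ and apply statement 3 of Lemma 2:

$$\ell(U')\le Cz\|\mathbf 1_{U'}\|_*\le Cz\sqrt{\ell(U')}+C\eta\,\ell(U').$$

Thus $\ell(U')\le Cz^2\le Cn$. Statement 2 of Lemma 2 now gives $N_G\le\ell(U)\le Cn$.

*Step 3: A Lyapunov function.* Let $u^*$ be the steady voltage, and define

$$V(u)=\sum_i\int_{u_i^*}^{u_i}\big(g(t)-a_i^*\big)\,dt\ \ge0 .$$

Along a trajectory put $\Delta=a-a^*$. Then $\dot V=-\Delta\cdot(u-u^*)-\Delta\cdot G\Delta$. For each cell,

$$\Delta_i(u_i-u_i^*)\ge\Delta_i^2/\gamma-F_i(a^*)a_i .$$

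Indeed, if $a_i^*>0$, then $F_i(a^*)=0$, and $g$ is monotone and $\gamma$-Lipschitz. If $a_i^*=0$, then $u_i^*=\theta+F_i(a^*)$, and equality holds. Therefore

$$\dot V\le-|\Delta|^2/\gamma-\mathcal R,\qquad \mathcal R=\frac{\sigma\tilde\tau\sqrt M}{z}\,d\cdot a+\Delta\cdot G\Delta .\tag{13}$$

We show that $\mathcal R\ge0$ for every $a\ge0$. With $\delta=\sum_i\Delta_i$,

$$\Delta\cdot G\Delta=M\delta^2+\delta\,\mathbf 1\cdot(\tau X+\tilde\tau\tilde X)\Delta+\tau\tilde\tau\sqrt M\big(\lambda|\Delta|^2+\Delta\cdot J\Delta\big).$$

By (8) and $\sum_i|\Delta_i|\le\sqrt n\,\|\Delta\|_*$, the middle term is at least $-M\delta^2/2-CLn\|\Delta\|_*^2$. Since $Ln=o(\tilde\tau\sqrt{Mn})$, Lemma 2 gives

$$\Delta\cdot G\Delta\ge M\delta^2/2+\tau\tilde\tau\sqrt M\big(\lambda|\Delta|^2-C\sqrt n\,\|\Delta\|_*^2\big).$$

Put $\Lambda'=\sum_{i\notin U}\ell_ia_i$, so that $d\cdot a\ge\Lambda'/2$. Outside $U$ we have $\Delta_i=a_i$. Applying Cauchy-Schwarz separately on $U$ and its complement gives $\|\Delta\|_*^2\le C|\Delta|^2+CA\Lambda'/n$. Hence

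$$\frac{\mathcal R}{\tilde\tau\sqrt M}\ge c\sqrt M\,\delta^2+(\tau\lambda-C\sqrt n)|\Delta|^2+(c-C\eta A)\frac{\Lambda'}z .$$

For large $C_0$ the second term is nonnegative, and so is the third when $A\le3$. If $A>3$, then $\delta\ge A/2$ and $\Lambda'\le CLA$, so the first term outweighs the third. Thus $\mathcal R\ge0$.

By (13), $\int_0^\infty|\Delta|^2dt\le\gamma V(u(0))\le\gamma^2|u(0)-u^*|^2/2$. Moreover,

$$u(t)-u^*=e^{-t}(u(0)-u^*)-\int_0^te^{-(t-t')}G\Delta(t')\,dt' .$$

Therefore $u(t)-u^*$ tends to zero and is bounded by a fixed multiple of $|u(0)-u^*|$. This proves global asymptotic stability, and with it uniqueness. ∎

**The sharp threshold**

*Theorem 2: Loss of stability*

Assume (A1)–(A3), with $\tilde X=\rho X+\sqrt{1-\rho^2}\,Y$, where $Y$ is independent of $X$ and has i.i.d. standard normal entries. Fix $\varepsilon\in(0,1)$.

(a) If $M^{-1/2}\le\rho\le(1-\varepsilon)\rho_c$, then w.h.p. every steady state is linearly unstable. Moreover, the initial conditions for which $y(t)$ converges form a set of Lebesgue measure zero.

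(b) If $\rho\ge(1+\varepsilon)\rho_c$, then w.h.p. there is exactly one steady state, and it is asymptotically stable. If also $\rho=O(\rho_c)$, then (5) holds.

We use two published facts about a $k\times k$ matrix $\Gamma$ of independent real standard normal variables.

- **Fact 1** (Ben Arous and Zeitouni, 1998). The empirical eigenvalue distribution of $\Gamma/\sqrt k$ obeys a large deviation principle at speed $k^2$. The rate function is good and vanishes only at the uniform law on the unit disc. Consequently, for fixed $r<1$ and large $k$, all eigenvalues of $\Gamma/\sqrt k$ have real part at least $-r$ with probability at most $e^{-c(r)k^2}$.
- **Fact 2** (Bai and Yin, 1986). For each fixed $j$, $\limsup_k\|(\Gamma/\sqrt k)^j\|_{\rm op}\le j+1$ almost surely.

*Proof:* By Theorem 1 we may assume $\lambda=O(\sqrt L)$. In both cases $\lambda\ge1$. Constants may now depend on $\varepsilon$ and on the bound for $\lambda/\sqrt L$. We write $O^*(f)$ for $O(L^Cf)$ and put $\tau'=\tilde\tau\sqrt{1-\rho^2}$.

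Condition on a matrix $X$ satisfying the first three bounds in (8). By Lemma 1, it suffices to count steady states that obey (9). Almost surely these are all regular. Indeed, for each $S$, $\det H$ is a nonzero polynomial in $Y$. The solution of $F_S=0$ supported on $S$ is independent of $Y_i$ for $i\notin S$, and $y\neq0$ by (14) below.

*Step 1: The expected number of steady states.* For $a\ge0$ obeying (9), put

$$p=a/A,\qquad \omega=\sqrt{1+\kappa^2|p|^2}\ \le\ \omega_0=\sqrt{1+\kappa^2},\qquad \hat y=y/|y| .$$

By (8),

$$|y|=\sigma\omega\sqrt M\,\big(1+O^*(M^{-1/2})\big),\qquad X_i\cdot y=-\tau Mp_i+O(\sqrt{ML}),\qquad \mathbf 1\cdot y=O(\sqrt{ML}).\tag{14}$$

It follows that

$$F_i(a)=\tau'|y|\,(Y_i\cdot\hat y-t_i),\qquad t_i=t+\kappa\lambda p_i/\omega+O^*(M^{-1/2}),$$

where $t_i$ is nonrandom and $t=t(a)=O(L^{3/2})$ does not depend on $i$. Increasing $t$ by $O^*(M^{-1/2})$, we may assume that $t_i\le t$ whenever $a_i=0$.

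Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\mathcal H$ be a Borel set of matrices. By the Kac-Rice formula (Azaïs and Wschebor, 2009, Chapter 6), the expected number of these steady states with active set $S$ and $H\in\mathcal H$ is

$$\int\prod_{i\in S}\frac{\varphi(t_i)}{\tau'|y|}\ \prod_{i\notin S}\Phi(t_i)\ \ \mathbb E_a\big[|\det H|;\,H\in\mathcal H\big]\,da .\tag{15}$$

The integral is over positive $a\in\mathbb R^S$ obeying (9). The expectation $\mathbb E_a$ is conditional on $Y_i\cdot\hat y=t_i$ for all $i\in S$.

Put $s=|S|$, and let $\beta(t)$ be the probability that a binomial variable with parameters $N$ and $1-\Phi(t)$ equals $s$. The inequalities $\varphi(t+d)\le\varphi(t)e^{-td}$ and $\varphi(t)\le(1+[t]_+)(1-\Phi(t))$ give

$$\binom Ns\prod_{i\in S}\varphi(t_i)\prod_{i\notin S}\Phi(t_i)\le(1+[t]_+)^s\,\beta(t)\,\exp\!\big(-t\kappa\lambda/\omega+sO^*(M^{-1/2})\big).\tag{16}$$

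Under $\mathbb E_a$, the rows of $H$ are independent Gaussian vectors with common covariance $\tau'^2\,W_S^T(I-\hat y\hat y^T)W_S$. With $t_S=(t_i)_{i\in S}$, the mean is

$$\mathbb E_aH=\mathbf 1\,(\mathbf 1^TW_S)+\gamma^{-1}I+\tilde\tau\rho X_S^TW_S+\tau'\,t_S\,\hat y^TW_S .\tag{17}$$

*Step 2: Large active sets do not occur.* The first term of (17) has rank one and entries $O(M)$. The rest of $H$ has independent rows, whose entries have root mean square at most $C\tau'\sqrt M L^{3/2}$. Expand the determinant in the rank-one term and apply Hadamard's inequality:

$$\mathbb E_a|\det H|\le CMs\,\big(C\tau'\sqrt{Ms}\,L^{3/2}\big)^s .$$

The domain in (15) has volume at most $2^s/s!$. By (16), the expected number of steady states with $s$ active cells is at most $e^{CL^2}(CL^3/\sqrt s)^s$. The sum over $s>L^7$ tends to zero. From now on $s\le L^7$, and we write $k=s-1$.

*Step 3: Removing the uniform inhibition.* Let $Q$ be an $s\times k$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$. Define

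$$v=(\kappa/\omega)Q^Tp,\qquad R=(I-vv^T)^{1/2},\qquad D_v=(\lambda R+\Gamma)R .$$

Note that $|v|^2\le1-\omega_0^{-2}$. Let $\mathcal H$ be one of three classes: all matrices; those with no eigenvalue of negative real part; or those with an eigenvalue of nonpositive real part. We claim that

$$\mathbb E_a\big[|\det H|;H\in\mathcal H\big]\le CMs\,(\tau\tau'\sqrt M)^k\Big(\mathbb E\big[|\det D_v|;D_v\in\mathcal H\big]+e^{-M^{0.01}}\Big).\tag{18}$$

An empty matrix has determinant one and no eigenvalues.

To prove (18), write $H/(\tau\tau'\sqrt M)$ in the basis $(\mathbf 1/\sqrt s,Q)$ as

$$\begin{pmatrix}\alpha&b^T\\ f&D\end{pmatrix}.$$

Its rows remain independent and Gaussian with a common covariance, which is at most $CsI$. The covariance is also at least $cI$. Indeed, the Gram matrix of $\mathbf 1,\xi,(X_i)_{i\in S}$ is $M(I+O^*(M^{-1/2}))$. Hence, for all $w\in\mathbb R^S$ and real $\mu$,

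$$|W_Sw-\mu y|^2=|W_S(w+\mu a)-\mu x|^2\ge cM(|w+\mu a|^2+\mu^2)\ge c'M|w|^2,$$

and we minimize over $\mu$.

By (17), $\mathbb E_a\alpha=\alpha_0+O^*(1)$, where $\alpha_0=s\sqrt M/(\tau\tau')$. All other entries have means $O^*(1)$. We also have

$$W_SQ=\tau X_SQ,\qquad Q^TW_S^T\hat y=-\tau\sqrt M\,v+O^*(1),\qquad Q^Tt_S=\lambda v+O^*(M^{-1/2}).$$

Thus $D$ has mean $\lambda R^2$ and row covariance $R^2$, up to errors $O^*(M^{-1/2})$. These are the mean and row covariance of $D_v$.

Consider the event that $|\alpha-\alpha_0|$, $|b|$, $|f|$ and the Frobenius norm $\|D\|_F$ are all at most $M^{0.02}$. Its complement has probability at most $e^{-M^{0.03}}$. By the Cauchy-Schwarz and Hadamard inequalities, the complement is covered by the last term of (18).

On this event fix $\alpha,b,f$ and define

$$\Psi(D')=D'+(\alpha I-D')^{-1}fb^T\qquad\text{for }\|D'\|_F\le2M^{0.02}.$$

The second term has size $O(M^{-0.46})$ and Lipschitz constant $O(M^{-0.96})$. By contraction, $\Psi(D')=D$ has a unique solution in this ball. With $\chi=(\alpha I-D')^{-1}f$, direct multiplication gives

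$$\begin{pmatrix}1&0\\-\chi&I\end{pmatrix}\begin{pmatrix}\alpha&b^T\\ f&D\end{pmatrix}\begin{pmatrix}1&0\\ \chi&I\end{pmatrix}=\begin{pmatrix}\alpha+b\cdot\chi&b^T\\0&D'\end{pmatrix},\qquad 0<\alpha+b\cdot\chi<2\alpha_0 .$$

In particular, $H\in\mathcal H$ exactly when $D'\in\mathcal H$.

Now change variables from $D$ to $D'$. The Jacobian is $(1+O(M^{-0.96}))^{k^2}=1+o(1)$. Replacing $\Psi(D')$ by $D'$ changes the logarithm of the joint Gaussian density by $O^*(M^{-0.44})$. Finally, on the ball, the densities of $D$ and $D_v$ have ratio $\exp O^*(M^{-0.46})$. This proves (18).

*Step 4: A Poisson bound.* Let $t_0=\sqrt{2L}$. For all $t=O(L^{3/2})$,

$$(1+[t]_+)^k\,\beta(t)\,e^{-t\kappa\lambda/\omega}\le(t_0+2)^k\,e^{-(t_0-1)\kappa\lambda/\omega}.\tag{19}$$

For $|t-t_0|\le1$, this follows from $\beta\le1$. For $t>t_0+1$, use $\beta(t)\le e^{-k(t^2-t_0^2)/2}$ and the fact that $(1+t)e^{-t^2/2}$ decreases. For $t<t_0-1$, the binomial mean exceeds $e^{\sqrt L}$. Then $\beta(t)\le\exp(-e^{\sqrt L}/8)$, which outweighs the possible factor $e^{CL^2}$.

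To bound the determinant, diagonalize $R$ and expand $\det(\lambda R+\Gamma)$ in principal minors of $\Gamma$. Distinct minors are orthogonal in $L^2$, so

$$\mathbb E(\det D_v)^2\le\sum_{j=0}^k\binom kj\lambda^{2j}(k-j)!\le(k+1)\lambda^{2k}q_k^2,\qquad q_k=\prod_{j=1}^k\max\Big(1,\frac{\sqrt j}\lambda\Big).\tag{20}$$

Put $\nu=\kappa\lambda(t_0+2)$ and $\pi_k(\mu)=e^{-\mu}\mu^k/k!$. Then

$$\nu\ge c\sqrt L,\qquad \lambda=o(\nu),\qquad \nu/\lambda^2=(1+o(1))\,\rho_c/\rho .$$

In particular, $e^{O(\lambda)}$ and every fixed power of $L$ are $e^{o(\nu)}$.

In (15) write $da=A^k\,dA\,dp$. The simplex of vectors $p$ has measure $1/k!$, and $A$ ranges over an interval of length $O^*(M^{-1/2})$ around $1$. The product of this length, $(\tau'|y|)^{-s}$ and the prefactor in (18) is $O^*(1)(\kappa/\omega)^k$. Apply (16), (18)–(20) and Cauchy-Schwarz. The expected number of steady states with $k+1$ active cells and $H\in\mathcal H$ is then at most

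$$e^{o(\nu)}\;\mathbb E_p\Big[\pi_k(\nu/\omega)\;q_k\;\mathbb P(D_v\in\mathcal H)^{1/2}\Big]+o(L^{-7}),\tag{21}$$

where $p$ is uniform on the simplex. The errors are uniform in $k<L^7$.

For every $\varepsilon_1>0$ there is $c_1>0$ such that

$$\mathbb E_p\,\pi_k(\nu/\omega)\le e^{-c_1\nu}\qquad\text{if }|k-\nu|\ge\varepsilon_1\nu .\tag{22}$$

For $k\le\nu/(2\omega_0)$, this is the Poisson Chernoff bound for each $\omega$. For larger $k$ and any fixed $\delta\in(0,1)$,

$$\mathbb P(|p|^2>\delta)\le\mathbb P(\max_ip_i>\delta)\le s(1-\delta)^k\le e^{-c(\delta)\nu}.\tag{23}$$

Choose $\delta$ so that $|p|^2\le\delta$ implies $|\nu/\omega-\nu|\le\varepsilon_1\nu/2$. The Chernoff bound applies again, and (22) follows.

*Step 5: Below the threshold.* Let $\mathcal H$ consist of the matrices with no eigenvalue of negative real part. Here $\lambda^2\le(1-\varepsilon+o(1))\nu$. Take $\varepsilon_1=\varepsilon/3$, fix $0<\varepsilon_2<\min(\varepsilon/3,c_1/2)$, and put

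$$k_0=(1+\varepsilon_2)\lambda^2+\nu^{2/3}\le(1-\varepsilon_1)\nu .$$

For $k\le k_0$ we have $q_k\le e^{\varepsilon_2\nu+o(\nu)}$. By (22), these terms of (21) sum to $o(1)$.

Now let $k>k_0$. In an orthonormal basis whose first vector is parallel to $v$, the matrices $D_v$ and $\lambda I+\Gamma$ differ only in the first column. Its two laws are $\mathcal N(\lambda(1-|v|^2)e_1,(1-|v|^2)I)$ and $\mathcal N(\lambda e_1,I)$. The ratio of their densities is at most

$$(1-|v|^2)^{-k/2}e^{\lambda^2|v|^2/2}\le\omega_0^ke^{k/2}.$$

Since $\lambda/\sqrt k\le(1+\varepsilon_2)^{-1/2}$, Fact 1 gives $\mathbb P(D_v\in\mathcal H)\le e^{-ck^2}$. Also $q_k\le k^{k/2}$ and $k^2\ge\nu^{4/3}$. These terms of (21) therefore sum to $o(1)$ as well.

By Markov's inequality, w.h.p. every steady state is linearly unstable. There are finitely many, because each is regular and is determined by its active set. Near each one the dynamics is affine, so a trajectory converging to it eventually lies in a fixed proper affine subspace. The flow maps at integer times are bi-Lipschitz. Hence the initial conditions of convergent trajectories form a null set. By (1), convergence of $y(t)$ implies convergence of $u(t)$. This proves (a).

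*Step 6: Above the threshold.* Take any fixed $\varepsilon_1>0$ small enough that $(1+\varepsilon_1)\nu\le(1-\varepsilon_1)\lambda^2$. First let $\mathcal H$ contain all matrices. For $k\le\lambda^2$ we have $q_k=1$. For $k>\lambda^2$,

$$\frac{\pi_k(\nu/\omega)\,q_k}{\pi_{k-1}(\nu/\omega)\,q_{k-1}}=\frac{\nu}{\omega\lambda\sqrt k}<1,$$

so these terms are bounded by the term with $k=\lfloor\lambda^2\rfloor$. By (21) and (22), w.h.p. every steady state has $|k-\nu|<\varepsilon_1\nu$. Since $\varepsilon_1$ is arbitrarily small, this proves (5).

For the remaining $k$, let $\mathcal H$ consist of the matrices with an eigenvalue of nonpositive real part. Choose $j$ with $(j+3)^{1/j}<(1-\varepsilon_1)^{-1/2}$. By Fact 2, $\Gamma/\sqrt k$ belongs with probability at least $1/2$ to

$$\mathcal K=\{Z:\|Z\|_{\rm op}\le3,\ \|Z^j\|_{\rm op}\le j+2\}.$$

Choose $\delta_1\in(0,1)$ so that every $Z$ within operator distance $2\delta_1$ of $\mathcal K$ has $\|Z^j\|_{\rm op}\le j+3$. By Gaussian concentration, $\Gamma/\sqrt k$ is within $\delta_1$ of $\mathcal K$ except with probability $e^{-\delta_1^2k/2}$.

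We have

$$\frac{D_v-\lambda I}{\sqrt k}=\frac\Gamma{\sqrt k}+\frac{\Gamma(R-I)}{\sqrt k}-\frac{\lambda}{\sqrt k}\,vv^T .$$

Here $\lambda/\sqrt k=O(1)$ and $\|R-I\|_{\rm op}\le|v|^2\le\kappa^2|p|^2$. If $|p|^2\le\delta$ for a sufficiently small fixed $\delta$, this matrix is within $2\delta_1$ of $\mathcal K$, with the same exceptional probability. The spectral radius of $D_v-\lambda I$ is then less than $\sqrt{k/(1-\varepsilon_1)}\le\lambda$, so $D_v\notin\mathcal H$. The case $|p|^2>\delta$ is covered by (23).

The corresponding terms of (21) again sum to $o(1)$. Thus w.h.p. all eigenvalues of $H$ have positive real part at every steady state. Each state is asymptotically stable and has $\det H>0$. By Lemma 1 there is exactly one. ∎
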